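\documentclass[aps,a4paper,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb P}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Worst-case power-law forgetting without fine tuning\\
in a synaptic network with a unique stationary state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the mean-field network of Luck and Mehta, the mean synaptic strength relaxes as a power law only if the plasticity rates are tuned to a critical manifold. We prove that locally interacting synapses need no such tuning, even when the stationary state is required to be unique. For every rational $\gamma\in(0,1)$ we construct an open set of translation-invariant, finite-range, weakly noisy rules for binary synapses on $\Z^4$, updated in parallel. Each rule has exactly one stationary measure. From every initial state, the mean strength is within $O(t^{-\gamma})$ of its stationary value, and from one specially prepared state it decays no faster. The choice $\gamma=1/2$ gives the tricritical exponent. On a torus of side $L$, the mixing time is of order $L$. The law of an individual synapse need not converge, so these rules are also finite-range probabilistic cellular automata with positive rates which have a unique invariant measure and are not ergodic.
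\end{abstract}

\maketitle

\section{Introduction}

Human forgetting is well described by power laws~\cite{wixted}, whereas independent binary synapses forget exponentially fast~\cite{amit}. The usual way to reconcile the two is to give each synapse a hierarchy of hidden states~\cite{fusi,benna}. Luck and Mehta~\cite{lm,mehta} proposed that slow forgetting could instead be a collective effect of plain synapses which cooperate and compete. Their clearest example is a tricritical point. There the network has a single stationary state, which the mean synaptic strength approaches as $1/\sqrt t$.

This behaviour requires two parameters to be tuned, and almost any change of the spontaneous relaxation rates restores exponential decay. The authors of~\cite{lm} concluded that exponential forgetting is the generic situation. The question left by their work is whether this is a feature of mean-field theory or a general constraint. Can a homogeneous network of noisy binary synapses have a single stationary state, relax to it as a power law, and keep both properties under every small change of its rates?

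The familiar sources of power laws do not settle this. Conservation laws~\cite{gls} are broken by spontaneous flips, and Griffiths phases~\cite{moretti} need heterogeneity. Toom's voting rule has phases which survive every small perturbation~\cite{toom,bennett}, but there are two of them, and each is reached exponentially fast from nearby states~\cite{dmp}. Exponential convergence has also been proved for several classes of noisy automata with a unique stationary measure~\cite{mst,mt}. T\"orm\"a~\cite{torma} built a deterministic automaton with a unique invariant measure in which sparse self-similar structures live forever. His result concerns noiseless dynamics.

Here we answer the question positively, with relaxation measured from the worst initial state. The exponent can be any rational number between 0 and 1, and it is exactly constant over an open set of rules.

The same rules resolve a second question. Toom asked whether a probabilistic cellular automaton with a unique invariant measure must converge to it~\cite{toomproblems,survey}. The counterexample of Chassaing and Mairesse~\cite{cm} has vanishing transition probabilities, and that of Jahnel and K\"ulske~\cite{jk} has interactions of infinite range. Ours have finite range and positive rates. We know of no published example with both.

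Several ingredients are borrowed. From~\cite{torma} we take the idea of a self-similar structure of zero density, which we build by the fixed-point method of Durand, Romashchenko and Shen~\cite{drs}, itself inspired by G\'acs~\cite{gacs}. We protect it by voting in two extra dimensions, as G\'acs and Reif did~\cite{gr}. Letting a sparse structure drift past an observer recalls~\cite{cm}. The difficulty is that voting only controls the network when it starts close to an encoded state. Uniqueness requires control of {\it every} state, including fine mixtures of incompatible structures which might keep each other alive. The new ingredient is a form of competition which drives incompatible structures apart at a positive speed in spite of the noise (Lemma~\ref{sep}).

Section~\ref{model} defines the network and states the theorem. Section~\ref{tiles} builds the sparse structure, and Section~\ref{noise} deals with the noise. The theorem is proved in Section~\ref{forget} and discussed in Section~\ref{disc}.

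\section{The model}
\label{model}

\subsection{Geometry and dynamics}

Synapses are labelled by $(x,z)\in\Z^2\times\Z^2$. One may think of $x$ and $z$ as the positions of the presynaptic and postsynaptic neurons in a fully connected sheet. A synapse is {\it strong} ($\sigma=1$) or {\it weak} ($\sigma=0$) and has no other variable. The state with all synapses weak is called {\it blank}. Distances are taken in the maximum norm.

A {\it rule} of range $\rho$ is a function $P$, with values in $[0,1]$, of the states of the synapses within distance $\rho$ of the origin. At each time step every synapse, independently of the others, becomes strong with the probability given by $P$ applied to its own neighbourhood. Otherwise it becomes weak. The rule is {\it deterministic} if its values are 0 and 1, and has {\it positive rates} if $0<P<1$.

The {\it mean synaptic strength} $J(t)$ is the expected fraction of strong synapses in $[-L,L]^4$ at time $t$, as $L\to\infty$. If the limit does not exist, our bounds apply to every limit point.

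\subsection{Main result}

\begin{theorem}
Let $\gamma\in(0,1)$ be rational. There is a deterministic rule $\Phi$, of some finite range $\rho_0$, such that for every $\rho\ge\rho_0$ there are $\eps,c,C>0$ with the following property. Let $P$ be any rule of range $\rho$ with $\max|P-\Phi|\le\eps$.

(i) $P$ has exactly one stationary measure $\mu$. It is translation invariant, and we call its mean strength $J_\infty$.

(ii) For every initial state and every $t\ge1$,
\begin{equation}
|J(t)-J_\infty|\le C\,t^{-\gamma}.
\label{upper}
\end{equation}
There is an initial state, the same for all these $P$, such that for every $t\ge1$,
\begin{equation}
J(t)-J_\infty\ge c\,t^{-\gamma}.
\label{lower}
\end{equation}

(iii) There is an initial state from which the law of the network does not converge to $\mu$.

(iv) For all large $L$, the mixing time on the torus $(\Z/L\Z)^4$ lies between $cL$ and $CL$.
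\end{theorem}

The mixing time is the first time at which the law from every initial state is within $1/4$ of the stationary law in total variation. The rules with $0<P<1$ and $\max|P-\Phi|<\eps$ form a non-empty open set in the space of all rules of range $\rho$. No symmetry or balance between potentiation and depression is assumed.

\subsection{The deterministic rule}

\subsubsection{Tiles}

A {\it tile} is a unit square, each side of which is either {\it coloured} or {\it free}. Two adjacent tiles {\it match} if their common side has the same colour in both. Fix a finite set of tiles, numbered $1,\dots,q$, to be chosen in Section~\ref{tiles}.

An {\it arrangement} puts at most one tile at each point of $\Z^2$. An occupied point is {\it supported} if it has a matching neighbour across each of its coloured sides. These are its {\it required} neighbours. Free sides impose nothing.

Every occupied point is called {\it $0$-valid}. A point is {\it $(R+1)$-valid} if it is supported and its required neighbours are $R$-valid. Such a point is also $R$-valid.

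\subsubsection{Competitive mechanism}

Tile $a$ is represented by the binary word
\begin{equation}
w_a=11\,0^{a}\,1\,0^{q+1-a}
\end{equation}
of length $D=q+4$. The {\it cell} $(x,z)$ consists of the $D$ synapses $(x,z+(j,0))$, $0\le j<D$. It {\it reads} $a$ if they spell $w_a$. One extra strong synapse destroys the reading, and this is the source of competition.

The pair $11$ occurs only at the start of a word, and each word ends with 0. Hence two distinct cells which both read tiles cannot overlap.

The {\it neighbours} of the cell $(x,z)$ are $(x,z\pm(D,0))$ and $(x,z\pm(0,1))$. Cells thus fall into $D$ {\it classes}, according to the residue of the first coordinate of $z$ modulo $D$. For fixed $x$, the cells of one class form a copy of $\Z^2$, and their readings form an arrangement. A cell {\it supports} $a$ if it reads $a$ and is supported in this arrangement.

\subsubsection{Cooperative mechanism}

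Let $u_1=(4,0)$, $u_2=(0,4)$, $u_3=(-4,-4)$, and
\begin{equation}
U_i=u_i+\{-1,0,1\}^2.
\end{equation}
The cell $(x,z)$ {\it elects} $a$ if, for at least two values of $i$, all nine cells $(y,z)$ with $y\in x+U_i$ support $a$. The rule $\Phi_0$ writes $w_a$ on every cell which elects $a$, and makes all other synapses weak.

Two elections with the same $x$ have a value of $i$ in common. Both words are therefore read at some common $y$, so they are identical or do not overlap. Thus $\Phi_0$ is well defined. In its output $11$ occurs only at the start of an elected word, so a cell reads $a$ if and only if it has just elected $a$.

Finally, we add a uniform drift:
\begin{equation}
(\Phi\sigma)(x,z)=(\Phi_0\sigma)(x,z+d),\qquad d=(D,1).
\end{equation}
We work throughout in the moving frame, where the deterministic rule is $\Phi_0$. In this frame the physical synapse $(x,z)$ sits at $(x,z+td)$ at time $t$. Spatial averages are the same in both frames.

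\section{A sparse self-similar structure}
\label{tiles}

\subsection{A tile set with holes}

Below, $e$ denotes one of the four unit vectors, and also the corresponding side of a square.

\begin{lemma}
\label{fixed}
There are an integer $Q$, a subset $S$ of the square $\{0,\dots,Q-1\}^2$, and a tile set, as follows.

(S) $|S|=Q^{2-\gamma}$. The set $S$ is connected, and contains the border of the square and the point $(1,1)$. A line of direction $(1,1)$ contains at most $Q/4$ points of $S$.

(A) Each tile has a position $p\in S$. Its side $e$ is coloured if $p+e\in S$, and free if $p+e$ is in the square but not in $S$. Any tile matching it across side $e$ has position $p+e$ modulo $Q$.

(B) Call block a filling of $S$ by tiles with the right positions, in which all adjacent tiles match. There is a bijection $\varphi$ from tiles to blocks. A side of $\varphi(a)$ is entirely free if that side of $a$ is free, and entirely coloured otherwise. The blocks $\varphi(a)$ and $\varphi(b)$ match all along a side if and only if $a$ and $b$ match across it.
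\end{lemma}

\begin{proof}
Let $Q$ be a large integer such that $Q^\gamma$ is an integer. Let $w\le Q/2$ be the largest integer with $4w(Q-w)\le Q^{2-\gamma}$, so that $w\sim Q^{1-\gamma}/4$. Take the frame of width $w$ along the border. Add points of the central hole, row by row, until there are $Q^{2-\gamma}$ points. Fewer than $4Q$ points are added, so at most five rows are used. A diagonal then contains at most $4w+5$ points, which gives (S).

For the tiles we use the fixed-point construction of~\cite[Sec.~2]{drs}, carried out inside the frame. Colours are binary strings of length $\lambda=2\lceil\log_2Q\rceil+O(1)$ beginning with 1. The zero string stands for a free side. A colour records the location of the edge modulo $Q$, which gives (A), together with a bounded number of further bits. The latter implement three devices.

First, $\lambda$ wires carry a string from the middle of each side of the square to a computing zone. Second, the first bit of each string is copied along the whole corresponding side. If it is 0, the outer edges on that side are free. If it is 1, they are coloured, and show their location and the bit of the wire ending there, if any. Third, the computing zone contains the space-time diagram of a fixed deterministic universal machine. This machine runs a prescribed program on the four strings and must accept.

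The program accepts four strings if and only if they describe a tile of the set just defined. That set depends on the program only through the symbols to be written in the computing zone, and, as in~\cite{drs}, the program obtains these by reading its own text. Membership of $S$ and the layout of the wires are computed by elementary arithmetic from $Q$, $w$ and $|S|$, which are part of that text. The length and running time of the program are therefore polynomial in $\log Q$. Since $w$ grows as a power of $Q$, the zone and the wires fit in the frame.

A block is determined by its four strings, and the possible quadruples of strings are exactly the tiles. This gives (B).
\end{proof}

\subsection{Valid points are sparse}

A {\it supertile} of level $k$ is a translate of a pattern $\varphi^k(a)$, obtained by $k$ substitutions. It occupies a translate of
\begin{equation}
S_k=S+QS+\dots+Q^{k-1}S,\qquad |S_k|=Q^{(2-\gamma)k}.
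\end{equation}
This set lies in a square of side $Q^k$ and contains the whole border of that square.

Induction on (A) and (B) shows that all adjacent tiles of a supertile match, and that all sides facing one of its holes are free. Hence
\begin{equation}
\begin{gathered}
\text{a point of a supertile at distance at least $R$}\\
\text{from the border of its square is $R$-valid.}
\end{gathered}
\label{deep}
\end{equation}
The next lemma provides a converse.

\begin{lemma}
\label{sparse}
There is $C_0\ge1$ such that, in every arrangement and for every $k$:

(a) distinct supertiles of level $k$ have disjoint squares;

(b) every $C_0Q^k$-valid point lies in a supertile of level $k$.

Consequently the $R$-valid points have upper density at most $CR^{-\gamma}$.
\end{lemma}

\begin{proof}
(a) Two overlapping squares of the same size share a border point. It is thus enough to show that two supertiles of level $k$ which share a point coincide. This is clear for $k=0$. By induction, their parts of level $k-1$ containing the point coincide, and equal $\varphi^{k-1}(b)$ for a unique tile $b$. The position of $b$ determines the square of level $k$.

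(b) We first prove an alignment property. Let $A$ and $B$ be copies of $\varphi^k(a)$ and $\varphi^k(b)$. Suppose that side $e$ of $a$ is coloured, that all points on side $e$ of $A$ are supported, and that $v+e\in B$ for one of these points $v$. We claim that the square of $B$ is that of $A$ shifted by $Q^ke$, and that $a$ and $b$ match.

This is clear for $k=0$. By induction, the parts of level $k-1$ containing $v$ and $v+e$ are aligned and come from matching tiles. By (A), the positions of these tiles force $B$ to be aligned with $A$. The two supertiles then match along the whole side, so $a$ and $b$ match by (B).

Next, any two points of $S_k$ are joined by a path in $S_k$ of length at most $C_1Q^k$. Indeed, to pass from the border of a part of level $j-1$ to the border of the part of level $j$ containing it, we can follow the borders of at most $|S|$ parts of level $j-1$. This takes at most $4|S|Q^{j-1}$ steps, and we sum over $j\le k$. Validity drops by at most one at each step of such a path.

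Put $R_0=0$ and $R_{k+1}=R_k+(|S|+1)(C_1Q^k+1)$, so that $R_k=O(Q^k)$. Assume that $R_k$-valid points lie in supertiles of level $k$, and take an $R_{k+1}$-valid point. It lies in a copy of some $\varphi^k(a)$, where $a$ has position $p$. If $p+e\in S$, the points across side $e$ are $R_k$-valid. By the alignment property they lie in an aligned, matching supertile, whose tile has position $p+e$.

Continue in this way through the connected set $S$. Every position is reached in fewer than $|S|$ moves, and all points of the supertiles met are $(R_k+1)$-valid. The alignment property therefore applies to every adjacent pair. These supertiles come from a block, so they form a supertile of level $k+1$.

The density bound follows by taking the largest $k$ with $C_0Q^k\le R$.
\end{proof}

\section{Noisy dynamics}
\label{noise}

From now on $C$ and $c$ denote positive constants which may change from line to line. They depend only on $\gamma$ and $\rho$.

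\subsection{Faults and safe cells}

Attach an independent uniform variable $\xi\in[0,1]$ to each space-time {\it site} $(x,z,t)$, and make the synapse strong if $\xi\le P$. This couples the runs from all initial states. A site is a {\it fault} if $\xi\notin(\eps,1-\eps]$. Faults are independent, with probability $2\eps$, and at all other sites every run obeys $\Phi_0$.

The $i$-th {\it input set} of the cell $(x,z)$ at time $t$ consists of the cells $(y,z)$ with $y\in x+U_i$ and their neighbours, all at time $t-1$. No cell is {\it bad} at the initial time. Later, a cell is bad if it contains a fault, or if at least two of its three input sets contain a bad cell. Other cells are {\it safe}. These notions depend only on the faults.

Within each class, the bad cells follow a monotone binary automaton on $\Z^4$, with errors at the faulty cells. We use Toom's stability theorem~\cite{toom} in the following form, stated as (P1) and (P2) in~\cite[Sec.~5]{dmp} (see also~\cite{sst}).

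{\it Consider the sets of inputs whose safety forces the output to be safe. Suppose that their convex hulls have empty intersection. Then every bad cell is a vertex of a finite connected graph, at least a fixed positive fraction of whose vertices are errors. The edges join a cell to one of its inputs, or two inputs of one cell. The graph lies between the initial time and the time of the bad cell.}

The hypothesis holds here. The linear forms
\[
f_1=x_2-2x_1,\quad f_2=x_1-2x_2,\quad f_3=x_1+x_2
\]
sum to zero, while $f_i\ge1$ on $U_j$ for $j\ne i$.

Put $\Lambda=\rho+10D$, and identify each cell with its first site. Call a set of sites {\it connected} if it is connected by steps of length at most $\Lambda$. Add to Toom's graph one fault from each of its faulty cells. We obtain, for each bad cell, a connected set $\Gamma$ containing it, with at least $\kappa|\Gamma|$ faults and with times differing by less than $|\Gamma|$. Here $\kappa>0$ is a constant.

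Call a finite connected set {\it dense} if at least a fraction $\eta=\kappa/451$ of its sites are faults. For a site $v$, consider the dense sets which contain $v$ and lie between the initial time and the time of $v$. Let $n(v)$ be the supremum of their sizes, or 0 if there are none.

At most $C^m$ connected sets of size $m$ contain $v$, and each is dense with probability at most $2^m(2\eps)^{\eta m}$. Given $\delta\in(0,1/10]$, we can therefore choose $\eps$ so that
\begin{equation}
\prob(n(v)\ge m)\le\delta^m\qquad(m\ge1).
\label{tail}
\end{equation}
The constant $\delta$ will be taken sufficiently small below.

The next lemma, in the spirit of the path expansion of~\cite{dmp}, says that a path cannot often meet bad cells unless $n(v)$ is large.

\begin{lemma}
\label{path}
Let $v_0,\dots,v_{m-1}$ be sites, with $v_j$ at time $t-j$ and consecutive sites within distance $\Lambda$. Suppose that for at least $m/50$ indices $j$ there is a bad cell within distance $\Lambda$ of $v_j$, at time $t-j$ or $t-j-1$. Then $n(v_0)\ge m$.
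\end{lemma}

\begin{proof}
For each such $j$, take the set $\Gamma_j$ of the bad cell. Its times lie in an interval centred at $t-j$ with at most $3|\Gamma_j|$ points. By the Vitali covering lemma, some disjoint subfamily of these intervals has at least $m/150$ points in all. The corresponding sets $\Gamma_j$ are disjoint, with total size $g\ge m/450$. Their union with the path is connected, has between $m$ and $451g$ sites, and contains at least $\kappa g$ faults.
\end{proof}

\subsection{Competing tiles separate}

In a given run, call a cell {\it active with $a$} if it is safe and reads $a$.

\begin{lemma}
\label{back}
If the cell $(x,z)$ is active with $a$ at time $t\ge1$, there is $y$ with $|y-x|\le5$ such that, at time $t-1$, the cell $(y,z)$ supports $a$, and it and its neighbours are safe. In particular, it and its required neighbours are active.
\end{lemma}

\begin{proof}
The cell contains no fault, so it has elected $a$. Two values of $i$ take part in the election, and two values of $i$ have an entirely safe input set. Take a value common to both, and any $y\in x+U_i$.
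\end{proof}

Activity can thus be traced back to the initial time. In particular, {\it a run started from the blank state has no active cell}.

The following lemma is the reason for requiring unanimity within each box $U_i$. It holds whatever the initial state.

\begin{lemma}
\label{sep}
Suppose that at time $t$ the cells $(x,z)$ and $(x',z)$ are active with different tiles $a$ and $b$. If $2|x-x'|\le m\le t$, then $n(x,z,t)\ge m$ or $n(x',z,t)\ge m$.
\end{lemma}

\begin{proof}
We follow two paths backwards for $m$ steps, through cells with the same $z$ which are active with $a$ and $b$ respectively. Call a step {\it calm} if all six input sets of the two current cells are entirely safe.

At a calm step, the two elections have a value of $i$ in common. Each path may move by any vector of $U_i$, and will arrive at an active cell. We move the second by $u_i$, and the first by $u_i$ plus one step towards the second. Their distance decreases by one. At any other step we use Lemma~\ref{back}, and the distance increases by at most 10.

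The paths never meet, since a cell reads at most one tile. If $m'$ steps are not calm, we thus have
\[
m/2-(m-m')+10m'>0,
\]
so $m'>m/22$. One of the paths has a bad cell among its inputs at more than $m/44$ steps, and Lemma~\ref{path} applies to it.
\end{proof}

\subsection{Comparison with the blank run}

Let $\sigma$ be any run, and $\sigma^0$ the run from the blank state. A site where they differ is a {\it discrepancy}.

\begin{lemma}
\label{comp}
Let $v$ be a discrepancy at time $t\ge1$. Either $n(v)\ge t$, or there is $m\le n(v)$, with $0\le m<t$, such that $\sigma$ has an active cell at time $t-m$ within distance $\Lambda(m+1)$ of $v$.
\end{lemma}

\begin{proof}
A discrepancy requires another one within the range of the rule, one step earlier. This gives a backward path of discrepancies $v=v_0,\dots,v_{t-1}$. Each $v_j$ is strong in one of the two runs, so it is a fault or belongs to an elected word. It therefore lies in a cell which is bad, or active in that run.

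The blank run has no active cell. Let $m$ be the first index such that $v_m$ lies in an active cell of $\sigma$, with $m=t$ if there is none. The sites $v_0,\dots,v_{m-1}$ lie in bad cells, so $n(v)\ge m$ by Lemma~\ref{path}.
\end{proof}

The same reasoning gives two facts about the blank run. First,
\begin{equation}
\sigma^0(v)=1\quad\Longrightarrow\quad n(v)\ge1.
\label{blankone}
\end{equation}
Second, two blank runs started $t$ and $t'>t$ steps before $v$ can differ at $v$ only if $n(v)\ge t$, with $n(v)$ defined from the earlier start. By~(\ref{tail}), the law of the blank run converges to a measure $\mu$. This measure is translation invariant, and it is stationary because the rule has finite range. The mean strength $J^0(t)$ of the blank run satisfies
\begin{equation}
|J^0(t)-J_\infty|\le\delta^t,\qquad J_\infty\le\delta.
\label{blank}
\end{equation}

\section{Forgetting}
\label{forget}

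\subsection{What survives of an arbitrary initial state}

Fix any initial state, a large time $t$, and a point $(x_0,z_0)$. Put
\[
r=\lfloor t/100\rfloor,\qquad \ell=\lceil\ln^2t\rceil,
\]
and let $k$ be the largest integer with $C_0Q^k\le\lfloor r/2\rfloor$. Thus $ct\le Q^k\le r/2$. A {\it carpet} is the set of values of $z$ occupied by a supertile of level $k$. It is a translate of $S_k$ stretched by $D$ in the first direction.

Let $G$ be the event that $n(v)<\ell$ for all sites $v$ within distance $10Dr$ of $(x_0,z_0,t)$ at times in $[t-r,t]$. By~(\ref{tail}), it fails with probability at most $Ct^5\delta^\ell=O(t^{-2})$.

\begin{lemma}
\label{decode}
On $G$ there is a family of at most $C$ carpets with the following properties.

(a) If $(x,z)$ is active at time $\tau$, with $|x-x_0|\le r$, $|z-z_0|\le3Dr$ and $t-r/2\le\tau\le t$, then $z$ is in one of the carpets.

(b) If $v=(x_0,z,\tau)$ is a discrepancy, with $|z-z_0|\le2Dr$ and $t-r/4\le\tau\le t$, then $z$ is within distance $\Lambda(n(v)+1)$ of one of the carpets.
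\end{lemma}

\begin{proof}
Consider the truncated cone
\[
K=\{(x,\tau):\ t-r\le\tau\le t,\ |x-x_0|\le r+5(t-\tau)\}.
\]
For $|z-z_0|\le4Dr$, put the tile $a$ at $z$ if $(x,z)$ is active with $a$ at time $\tau$ for some $(x,\tau)\in K$.

No $z$ receives two tiles. Otherwise Lemma~\ref{back} would give two cells at time $t-r$, at distance at most $12r$ from each other, active with different tiles. Lemma~\ref{sep} with $m=24r$ would then contradict $G$. We have thus defined one arrangement for each of the $D$ classes.

Suppose that $(x,z)$ is active at time $\tau\ge t-r+R$, with $(x,\tau)\in K$ and $|z-z_0|\le4Dr-DR$. Then $z$ is $R$-valid in its arrangement. This follows by induction on $R$: Lemma~\ref{back} provides the required neighbours, with matching tiles, as active cells at a point $(y,\tau-1)\in K$.

Take $R=\lfloor r/2\rfloor$. By Lemma~\ref{sparse}(b), every $z$ in (a) lies in a supertile of level $k$. By Lemma~\ref{sparse}(a), the arrangements contain at most $C$ such supertiles, since $Q^k\ge ct$. This proves (a). Part (b) follows from Lemma~\ref{comp}, as $\Lambda\ell\le r/4$ for large $t$.
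\end{proof}

\subsection{Global properties}

\subsubsection{The upper bound}

The carpets of Lemma~\ref{decode} depend on the noise, so we need an estimate which holds for all carpets at once. Define $\tilde n(v)$ like $n(v)$, using only dense sets of size less than $\ell$. The two agree on $G$ at the sites concerned. For a fixed carpet $F$, let $X_F$ be the number of $z$ such that
\[
\dist(z,F)\le\Lambda\,(\tilde n(x_0,z,t)+1).
\]
By~(\ref{tail}), the expectation of $X_F$ is at most $C|F|$.

Now $X_F$ is a sum of at most $C\ell^2|F|$ indicators, each depending on the faults within distance $\Lambda\ell$ of its site. They split into $C\ell^2$ families of independent variables. For a sum of $N$ indicators which splits into $\chi$ such families, the probability of exceeding the mean by $s$ is at most $\exp(-2s^2/\chi N)$~\cite{janson}. Hence
\[
\prob\big(X_F>(C+1)|F|\big)\le\exp(-c|F|/\ell^4).
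\]
We have $ct\le|F|\le t^{2-\gamma}$, and only $Ct^2$ carpets can occur. With probability $1-O(t^{-2})$, all of them therefore satisfy $X_F\le Ct^{2-\gamma}$.

By Lemma~\ref{decode}(b), the expected fraction of discrepancies among the sites $(x_0,z,t)$ with $|z-z_0|\le2Dr$ is at most $Ct^{-\gamma}$. This holds for all $(x_0,z_0)$, so $|J(t)-J^0(t)|\le Ct^{-\gamma}$. Together with~(\ref{blank}), this proves~(\ref{upper}). Small values of $t$ are absorbed in the constant.

\subsubsection{The lower bound}

To {\it imprint} an arrangement, write its words on the cells of residue 0, identically for all $x$, and leave all other synapses weak. Let $V_t$ be the set of its $t$-valid points. In the resulting run,
\begin{equation}
\begin{gathered}
\text{a safe cell $(x,z)$ is active at time $t$ if and only}\\
\text{if $z\in V_t$, and it then reads the imprinted tile.}
\end{gathered}
\label{exact}
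\end{equation}
Both directions follow by induction on $t$. The direction `only if' is Lemma~\ref{back}. Conversely, if $z\in V_t$, then $z$ and its required neighbours are in $V_{t-1}$. They read the imprinted tiles throughout the two safe input sets, so the cell elects the imprinted tile.

Choose a point $h\notin S$ of the square $\{0,\dots,Q-1\}^2$. Write $p^{(j)}=\lfloor p/Q^j\rfloor\bmod Q$ for the digits of $p\in\Z^2$. For every $j\ge0$, place a supertile of level $j$ in each square of the grid of mesh $Q^j$ on which $p^{(j)}=h$. The supertiles of level $j$ occupy the points with
\[
p^{(0)},\dots,p^{(j-1)}\in S,\qquad p^{(j)}=h,
\]
so different levels never collide. We imprint this arrangement.

Given $t\ge1$, take the smallest $j$ with $Q^{j-1}\ge t$. By~(\ref{deep}), the part in position $(1,1)$ of each supertile of level $j$ lies in $V_t$. These parts form a periodic set of density $Q^{-4-\gamma(j-1)}\ge ct^{-\gamma}$.

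Let $v=(x,z,t)$ with $z\in V_t$. If $n(v)=0$, the cell is safe by Lemma~\ref{path}. Then $\sigma(v)=1$ by~(\ref{exact}), and $\sigma^0(v)=0$ by~(\ref{blankone}). The sites with $\sigma=1$ and $\sigma^0=0$ thus have expected density at least $ct^{-\gamma}$.

For a discrepancy of the opposite sign we have $n(v)\ge1$ by~(\ref{blankone}). We combine this with Lemma~\ref{comp}, with~(\ref{exact}), and with the density bound of Lemma~\ref{sparse} for $V_{t-m}$. The expected density of such discrepancies is at most
\[
\delta^t+C\sum_{m=0}^{t-1}\delta^{\max(m,1)}(m+1)^2(t-m)^{-\gamma}\le C\delta\,t^{-\gamma},
\]
where we used $t\le(m+1)(t-m)$. By~(\ref{blank}),
\[
J(t)-J_\infty\ge(c-C\delta)\,t^{-\gamma}.
\]
The constants do not depend on $\delta$. Taking $\delta$ small proves~(\ref{lower}), and so part~(ii).

The surviving cells can carry a distributed pattern. Give each tile two words, labelled $+$ and $-$, and let matching ignore the label. Statement~(\ref{exact}) holds as before. An arbitrary bit imprinted at $z$ is then read correctly by every safe cell $(x,z)$ while $z\in V_t$, and by none afterwards. The fraction of bits retained in this sense is of order $t^{-\gamma}$.

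\subsection{Local properties}

\subsubsection{Uniqueness of the stationary measure}

A line of direction $(1,1)$ meets the parts of level $k-1$ of a supertile along at most two diagonals of $S$. By (S) and induction, it contains at most $(Q/2)^k$ points of $S_k$.

Fix a physical synapse $(x_0,z)$, and apply Lemma~\ref{decode} with $z_0=z+td$. In the moving frame the synapse follows the line $z+\tau d$, which is diagonal with respect to the carpets. On $G$, it is therefore a discrepancy at no more than $C\ell^2(Q/2)^k$ times $\tau\in[t-r/4,t]$. Its probability of being a discrepancy, averaged over these times, is at most
\[
C\ell^2\,2^{-k}+O(t^{-2}).
\]
This tends to zero, uniformly in the initial state, because $2^k$ grows as a power of $t$.

Now draw the initial state from any stationary measure $\nu$, translation invariant or not. For any finite set of synapses, there are arbitrarily large times at which $\sigma$ and $\sigma^0$ agree on that set with probability close to one. The first has law $\nu$, and the law of the second tends to $\mu$. Hence $\nu=\mu$, which proves~(i).

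\subsubsection{Absence of pointwise convergence}

Take a supertile of level $j+1$, and place the lower left corner of its part in position $(1,1)$ at the origin. All occupied points at distance less than $Q^j$ from the origin are supported. Since $S$ contains the corners of its square, the points $(Q^i-1,Q^i-1)$ with $i\le j$ are occupied.

Pass to a limit along a subsequence $j\to\infty$. We obtain an arrangement in which every occupied point is supported, hence $t$-valid for all $t$, and in which every point $(Q^i-1,Q^i-1)$ is occupied.

Imprint this arrangement. At each time $t=Q^i-1$, the physical synapse at the origin is the first synapse of the cell at the point $(t,t)$. By~(\ref{exact}) it is then strong with probability at least $1-\delta$, whereas $J_\infty\le\delta$. This proves~(iii).

\subsection{Relaxation times of finite networks}

A run on the torus of side $L$ lifts to a periodic run on $\Z^4$ with periodic faults. Lemmas~\ref{path}--\ref{decode} are deterministic, so they still apply. Take $t=C_2L$, with the integer $C_2$ so large that $Q^k>L$.

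In a graph of bounded degree, a connected set of size at least $\ell$ can be partitioned into connected sets of sizes between $\ell$ and $C\ell$, by pruning a spanning tree. If the set is dense, so is one of the pieces. For large $L$ such a piece does not wrap around the torus, so its sites are faults independently. Hence, except with probability $CL^4t\,\delta^\ell=o(1)$, we have $n(v)<\ell$ at every site up to time $t$.

On this event, the arrangements in the proof of Lemma~\ref{decode} have period $L$ in the second coordinate. A supertile of level $k$ containing a point $z$ as in part (a) would overlap its own translate by $(0,L)$, contrary to Lemma~\ref{sparse}(a). No cell is therefore active between times $t-r/2$ and $t$. By Lemma~\ref{comp}, every run equals the blank run at time $t$. The mixing time is thus at most $C_2L$.

Conversely, imprint a single supertile of the largest level $j$ with $DQ^j\le L$. Choose the first synapse of a cell in its part in position $(1,1)$, and follow it in the moving frame. Let $t=\lfloor cL\rfloor$, with $c$ so small that $t\le Q^{j-1}$ and that the past of this synapse does not wrap around the torus. By~(\ref{deep}) and the induction giving~(\ref{exact}), it is strong at time $t$ with probability at least $1-\delta$. In the blank run this probability is at most $\delta$. The two laws are more than $1/2$ apart in total variation, so the mixing time exceeds $t$. This proves~(iv) and completes the proof of the theorem.

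\section{Discussion}
\label{disc}

Relaxation to a unique stationary state as $1/\sqrt t$ has codimension two in the mean-field model of~\cite{lm}. With local interactions, it can be the worst-case behaviour throughout an open set of rules. The exponent is the codimension of a fractal, and this is why small changes in the rates cannot alter it. A memory survives until time $t$ only if it belongs to a consistent structure of size proportional to $t$, and such structures can fill only a fraction of order $t^{-\gamma}$ of the network. No hierarchy of time scales is written into the rates or the wiring.

Competition is essential to this mechanism, as it was in~\cite{lm}. It prevents different tiles from being superposed, and so makes the old structures sparse. In fact, no purely cooperative rule, meaning one for which $P$ is increasing, can have both properties (i) and (iii). For such a rule the runs from the two uniform states converge to stationary measures and enclose all other runs, so uniqueness forces convergence.

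The result has clear limits. The rule is engineered, its range is very large, its updates are synchronous, and the tolerated noise is very small. It is a statement about what noisy binary synapses can do, and is not offered as a biological model. The slow decay also needs a prepared initial state: the blank state relaxes exponentially fast, by~(\ref{blank}). At the mean-field tricritical point, by contrast, every initial value other than the fixed point relaxes slowly.

We leave two questions open. One is whether an open set of rules with a unique stationary state can forget unstructured random patterns as a power law. The other is whether~(ii) can hold on an open set of rules for which the law of every synapse converges from every initial state.

\end{document}
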